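# GLOBAL OPTIMIZATION FROM A SINGLE PENALTY PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Poore proposed to search for the global minimum of a nonlinear program by continuing the penalty path of the Expanded Lagrangian System beyond its first local minimum. For real values of the penalty parameter this can fail. We show that for polynomial programs one suitably chosen path nevertheless determines a global minimizer. Let $N$ be the algebraic degree of the program: the number of complex solutions of its first-order equations after a generic change in the linear term of the objective and in the right-hand sides of its $p$ inequalities. For such generic data, if the logarithmic barrier has a nondegenerate center, there are exactly $N$ complex paths and they form one irreducible curve. For arbitrary data, each coordinate of a regular path satisfies an equation of degree at most $3pN^2$ in the penalty parameter, whatever the number of variables and the degrees of the functions. We deduce that a polynomial program with rational coefficients, one of whose constraints is an ellipsoid, can be solved globally and exactly by a randomized algorithm in time polynomial in $N$, the input length and the degrees. The algorithm needs neither genericity nor a constraint qualification on the inequalities. Equality constraints are either written as pairs of inequalities or assumed to define a nonsingular irreducible complex variety, which for the algorithm must contain the center of the ellipsoid.

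## 1. Introduction

A penalty path is usually regarded as a local device, to be discarded once it has led to a stationary point. Poore [20] suggested a more ambitious use. He embedded the path in a parametrized system of equations, the Expanded Lagrangian System (ELS), which for a nondegenerate problem is regular at the limiting parameter value $r=0$. He then proposed to follow the solution curve beyond that value in search of further optima. Whether the curve leads to the global optimum, and at what cost, was left open. Real solution curves often fall into several components [12], and Example 6.1 below shows that this can defeat the proposal. Our purpose is to show that the proposal is correct once $r$ is allowed to be complex, and that it leads to a new complexity bound for global optimization.

We consider the problem

$$\min\{f(x)\mid x\in X\cap\mathbb R^n,\ g(x)\ge 0\}, \tag{1.1}$$

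where $f,g_1,\dots,g_p$ are real polynomials and $p\geq 1$. Throughout, $X\subset\mathbb C^n$ is a nonsingular irreducible algebraic set of codimension $q<n$, defined by real polynomials. It represents the equality constraints that are left out of the penalty function. The choice $X=\mathbb C^n$ is always available, since an equation may be written as two inequalities. The word *generic* means outside a proper algebraic subset.

The accepted algebraic measure of the difficulty of such a problem is its algebraic degree, the number $N$ of complex solutions of the first-order equations for generic data [7, 19]. In this paper only the linear term of $f$ and the constant terms of $g$ are made generic, so $N$ reflects any special structure in the remaining coefficients. To our knowledge, no general algorithm was known whose running time is polynomial in $N$ and the size of the input.

The methods of real algebraic geometry have bounds that are exponential in $n$ [3]. The intrinsic bounds of [1, 10] are polynomial in the largest degree of a chain of auxiliary varieties, which can be exponentially larger than $N$ (Example 6.4). Polyhedral homotopies exploit the monomial structure of the data [17]. Monodromy methods [8, 18] are closest in spirit to this work. They start from one solution and move the data of the problem around loops, but the estimates for the number of loops rest on a probabilistic model, and the cost of tracking is not bounded in terms of $N$. The penalty path has been studied as an algebraic curve for linear programming in [6] and for generic quadratic and semidefinite programs in [14]. Its limits for nonconvex polynomial programs are examined in [2].

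Our algorithm rests on three properties of the logarithmic barrier. First, it creates no superfluous paths, so that their number is $N$. Second, if the barrier has a nondegenerate center, then for generic data every path is an analytic continuation of every other. Third, the degree of a path as an algebraic function of $r$ is bounded by a polynomial in $p$ and $N$. The third property is the decisive one, and it fails for general systems of equations. The system $x_1=r$, $x_{j+1}=x_j^2$ has a single path, along which $x_n$ has degree $2^{n-1}$. Optimization is different because the solution and the multipliers are partial derivatives of one value function.

The algorithm requires one constraint to be an ellipsoid centered at a point of $X$, and this constraint is counted in the definition of $N$. One expands a penalty path in a Taylor series at the center of the ellipsoid, using a single matrix factorization. A number of coefficients polynomial in $p$ and $N$ determines the whole curve. The points of that curve over $r=0$ include a global minimizer.

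The three properties are established in Sections 2, 3 and 4, respectively. Section 5 contains the algorithm and the main result, Theorem 5.1. Section 6 gives examples that delimit the results, and Section 7 discusses what remains open.

## 2. The Number of Penalty Paths

In this section we introduce the parameters of the system and count its solutions. Let $S$ be the set of $(x,\mu,c)\in X\times\mathbb C^p\times\mathbb C^n$ such that

$$\big(\nabla f(x)+c-Dg(x)^T\mu\big)^Tv=0\quad\text{for all }v\in T_xX. \tag{2.1}$$

For fixed $(x,\mu)$ the admissible $c$ form an affine space of dimension $q$. Hence $S$ is a nonsingular irreducible algebraic set of dimension $n+p$. We adjoin the equations

$$\mu_i\,(g_i(x)-b_i)=w_i,\qquad i=1,\dots,p, \tag{2.2}$$

and regard $(b,c,w)$ as parameters. For $w=re$, where $e=(1,\dots,1)^T$, this is the ELS of the program with objective $f+c^Tx$ and constraints $g\ge b$. For $w=0$ we call (2.1)–(2.2) the *first-order equations*. No sign conditions are imposed.

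The solution sets are the fibers of the map

$$\pi:S\times\mathbb C^p\to\mathbb C^{n+2p},\qquad (x,\mu,c,b)\mapsto(b,c,w),$$

between manifolds of equal dimension. A solution is *regular* if $d\pi$ is invertible there. When no $w_i$ vanishes, the solutions correspond to the critical points of $f+c^Tx-\sum w_i\ln(g_i-b_i)$ on $X$, and the regular solutions to the nondegenerate critical points.

There is a nonzero polynomial $\Delta(b,c,w)$ such that $\pi$ is a finite unramified covering over $\{\Delta\ne0\}$. Let $D\ge0$ be its number of sheets. Regular solutions persist under perturbation, so no fiber contains more than $D$ of them.

The set $\pi^{-1}\{w=0\}$ is the union, over $J\subset\{1,\dots,p\}$, of the manifolds on which $g_i=b_i$ for $i\in J$ and $\mu_i=0$ for $i\notin J$. Each has dimension $n+p$, and their intersections have smaller dimension. For generic $(b,c)$, each solution therefore lies on just one of these manifolds and is a regular point of its projection to $(b,c)$. It is then regular for $\pi$, because at such a point $dw=0$ defines the tangent space of that manifold.

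**Definition 2.1.** The *algebraic degree* $N$ of (1.1) is the number of complex solutions of the first-order equations for generic $(b,c)$.

**THEOREM 2.1.** *We have $D=N$. In particular, (2.1)–(2.2) has at most $N$ regular solutions for every value of $(b,c,w)$.*

Proof: The preceding remarks give $N\le D$. Suppose $D>0$ and write $\theta=(b,c)$. Fix $w$ with nonzero entries such that $\Delta(\theta,rw)$ is not identically zero, say $\Delta(\theta,rw)=r^k(\Delta_0(\theta)+O(r))$ with $\Delta_0\not\equiv0$. Choose a small polydisc $U$ of generic values of $\theta$ on whose closure $\Delta_0\neq0$.

Over $U\times\{0<|r|<\varepsilon\}$ the solutions with parameters $(\theta,rw)$ form a covering with $D$ sheets. After a substitution $r=t^\nu$, each sheet is a holomorphic function $(x,\mu)$ of $(\theta,t)$. It is meromorphic along $t=0$, since its coordinates satisfy monic equations over $\mathbb C[b,c,w,1/\Delta]$.

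On a sheet put $G_i=g_i(x)-b_i$, which does not vanish, and take a local branch of

$$V=f(x)+c^Tx-r\sum_i w_i\ln G_i .$$

By (2.1) and (2.2),

$$dV=x^Tdc+\mu^Tdb-\Big(\sum_i w_i\ln G_i\Big)dr .$$

Equality of mixed partial derivatives gives

$$\frac{\partial x}{\partial r}=-\sum_i w_i\frac{\nabla_cG_i}{G_i},\qquad \frac{\partial \mu}{\partial r}=-\sum_i w_i\frac{\nabla_bG_i}{G_i}. \tag{2.3}$$

Write $G_i=t^{m_i}a_i(\theta,t)$ with $a_i$ holomorphic and $a_i(\cdot,0)\not\equiv0$. Fix $\theta\in U$ such that $a_i(\theta,0)\ne0$ for all $i$ and all sheets. The powers of $t$ cancel in (2.3), so both derivatives are bounded as $t\to0$.

Every sheet therefore converges, and its limit solves the first-order equations. That limit is regular, so $\pi$ is injective near it, and different sheets have different limits. Hence $D\le N$. Q.E.D.

Related counts of critical points of logarithmic functions have been obtained from Euler characteristics; see [15]. The argument above requires no information about the data at infinity.

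## 3. Continuation in the Complex Plane

We next show that the paths belong to one curve. For use in Section 5 we let the perturbations depend on $r$. Let $\sigma(r),b_1(r),\dots,b_p(r)$ be rational functions, with $\sigma\not\equiv0$ and $\sigma(\infty)$ finite, and put

$$P(x,r)=f(x)+\sigma(r)\,c^Tx-r\sum_{i=1}^p\ln\big(g_i(x)-b_i(r)\big). \tag{3.1}$$

Let $\Omega$ be the set of $r\ne0$ at which these rational functions are finite and $\sigma\ne0$. Let $\Gamma_c$ be the set of $(x,r)\in X\times\Omega$ such that no $g_i(x)-b_i(r)$ vanishes and $x$ is a critical point of $P(\cdot,r)$ on $X$. By a *center* we mean a critical point on $X$ of

$$-\sum_{i:\ b_i(\infty)\text{ finite}}\ln\big(g_i(x)-b_i(\infty)\big).$$

**THEOREM 3.1.** *If there is a nondegenerate center, then $\Gamma_c$ is a nonsingular irreducible curve for generic $c$.*

Proof: Let $x^0$ be such a center and put $s=1/r$. The differential in $x$ of $P/r$ is holomorphic in $(x,s,sc)$ near $(x^0,0,0)$. The implicit function theorem gives a branch $x(s;c)$ of nondegenerate critical points with $x(0;c)=x^0$. It is single-valued wherever $s$ and $sc$ are small.

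The set $Y=\{(x,r,c):(x,r)\in\Gamma_c\}$ is a bundle of affine spaces of dimension $q$ over a Zariski open subset of $X\times\Omega$. It is therefore nonsingular and irreducible of dimension $n+1$. By generic smoothness and [23, Cor. 5.1], there is a nonempty Zariski open set $U\subset\mathbb C^n$ over which the projection $(x,r,c)\mapsto c$ is a submersion and a locally trivial topological fibration. The part of $Y$ over $U$ is connected, so the loops in $U$ permute the connected components of a fiber transitively.

One component of each fiber contains the points $(x(s;c),1/s)$ with $s$ small and nonzero. Given a loop $c(t)$, fix $s$ small enough for the whole loop. Then $(x(s;c(t)),1/s,c(t))$ is a closed lift. Every loop thus fixes this component, and it is the only one. A connected nonsingular curve is irreducible. Q.E.D.

This is the familiar argument of Bertini type in which a section forces the generic fiber to be connected. The center supplies the section. Applied to the unmodified ELS it gives the following form of Poore's proposal.

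**THEOREM 3.2.** *Let $b$ be generic, and suppose that $-\sum\ln(g_i-b_i)$ has a nondegenerate critical point on $X$. Then for generic $c$ the ELS has exactly $N$ solutions for each small $r\neq0$. They form $N$ paths, which end at the $N$ solutions of the first-order equations. Any one path is carried into any other by continuation around a loop in the complex $r$-plane.*

Proof: Take $\sigma\equiv1$ and constant $b$ in Theorem 3.1. The curve $\Gamma_c$ is irreducible and contains regular solutions, so all but finitely many of its points are regular. For small $r\ne0$ there are thus at most $N$ solutions, by Theorem 2.1. The $N$ regular solutions at $r=0$ supply that many. After finitely many fibers are removed, $\Gamma_c$ is a connected covering of a punctured plane, which proves the last assertion. Q.E.D.

## 4. The Degree of the Penalty Path

Connectedness alone does not tell us how much of one path must be known in order to recover the others. That depends on the degree of the curve in $r$, which we now bound. We allow the constraints to be shifted in proportion to $r$, as in [20, Section 2]. No genericity is assumed.

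**THEOREM 4.1.** *Let $b,\beta\in\mathbb C^p$ and $c,u\in\mathbb C^n$. Let $(x(r),\mu(r))$ be a holomorphic germ of regular solutions of (2.1)–(2.2) with parameters $(b-r\beta,\,c,\,re)$. Then there is a nonzero polynomial $Q(r,T)$ with*

$$Q(r,u^Tx(r))=0,\qquad \deg_TQ\le N,\qquad\deg_rQ\le 3pN^2 .$$

Proof: Since a regular solution exists, $N\ge1$. In the first four steps we regard $b,c,w$ and $y=u^Tx$ as functions on $S\times\mathbb C^p$. By Theorem 2.1, the function field of this variety has degree $N$ over $\mathbb C(b,c,w)$. Let $\Phi(b,c,w,T)$ be the irreducible polynomial that vanishes at $T=y$. Then $\deg_T\Phi\le N$. We fix $i$ and show that $\Phi$ has total degree at most $3N^2$ in $(b_i,w_i)$.

Let $F$ be the function field of $S$ with the variables $b_j$, $j\ne i$, adjoined. Let $F_0\subset F$ be generated by $c$ and by the $b_j,w_j$ with $j\ne i$. Then $F$ is a function field in one variable over $F_0$. It describes the curve obtained by dropping the $i$th equation of (2.2).

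For $\phi\in F$ let $\deg\phi$ be the degree over $F_0$ of its divisor of poles. If $\phi$ is transcendental over $F_0$, this equals both $[F:F_0(\phi)]$ and the degree of its divisor of zeros [22, Ch. 1]. Otherwise it is zero.

*Step 1: the functions $g_i$ and $\mu_i$ have degree at most $N$.* Adjoin the indeterminate $b_i$ to both $F$ and $F_0$, which does not change degrees. The function $w_i=\mu_i(g_i-b_i)$ has degree $[F(b_i):F_0(b_i,w_i)]=N$.

At a zero of $g_i-b_i$, the value of $g_i$ is transcendental over $F_0$. Such a place is therefore trivial on $F$, and $\mu_i$ is a unit there. It follows that every zero of $g_i-b_i$ is a zero of $w_i$, and that every pole of $\mu_i$ is a pole of $w_i$, in each case of at least the same order. This proves the claim.

*Step 2: a formula for $dy$.* On $S$, equation (2.1) gives $d(f+c^Tx)=\mu^Tdg+x^Tdc$. Taking the exterior derivative,

$$\sum_{j=1}^p d\mu_j\wedge dg_j+\sum_{l=1}^n dx_l\wedge dc_l=0. \tag{4.1}$$

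Let $\partial$ be any derivation of $F$ extending the derivation $u^T\nabla_c$ of $F_0$. Evaluate (4.1) on $\partial$ and on a derivation that vanishes on $F_0$. For $j\ne i$, both derivations annihilate $b_j$ and $w_j$, and $\mu_j=w_j/(g_j-b_j)$. Hence those terms of the first sum drop out. In terms of differentials of $F$ over $F_0$, what remains is

$$dy=(\partial\mu_i)\,dg_i-(\partial g_i)\,d\mu_i. \tag{4.2}$$

*Step 3: the function $y$ has degree at most $3N^2$.* If $g_i$ is algebraic over $F_0$, then so is $\partial g_i$. By (4.2), $y+(\partial g_i)\mu_i$ then has zero differential, and $\deg y\le N$.

Otherwise choose $\partial$ with $\partial g_i=0$. Let $A(g_i,\mu_i)=0$ be the irreducible relation over $F_0$. By Step 1, $A$ has degree at most $N$ in each variable. Applying $\partial$ gives

$$\partial\mu_i=-A^{\partial}(g_i,\mu_i)\big/A_\mu(g_i,\mu_i),$$

where $A^\partial$ is obtained by applying $\partial$ to the coefficients of $A$, and the denominator is nonzero. The poles of numerator and denominator are bounded by a common divisor, namely $N$ times the sum of the pole divisors of $g_i$ and $\mu_i$. That divisor has degree at most $2N^2$, so $\deg\partial\mu_i\le2N^2$.

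Differentiation raises the order of a pole by exactly one. Since $dy=(\partial\mu_i)\,dg_i$, the order of a pole of $y$ is at most the sum of the pole orders of $\partial\mu_i$ and $g_i$ at the same place. Therefore $\deg y\le2N^2+N\le3N^2$.

*Step 4: the degree of $\Phi$.* If $y$ is algebraic over $F_0$, then $\Phi$ does not involve $b_i$ or $w_i$. Otherwise take indeterminates $B,W$ and form the norm of $W-\mu_i(g_i-B)$ from $F$ to $F_0(y)$. This is a nonzero polynomial of total degree $\deg y$ in $(B,W)$, and it vanishes at $(b_i,w_i)$. After denominators are cleared, it is a polynomial relation among $b,c,w,y$, and hence a multiple of $\Phi$. So $\Phi$ has total degree at most $3N^2$ in $(b_i,w_i)$.

Summing over $i$, we find that $\Phi$ has total degree at most $3pN^2$ in $(b,w)$.

*Step 5: specialization.* Let $\theta(r)$ be the given line of parameters. By regularity, $y$ extends to a holomorphic function of all the parameters near the germ. Choose a vector $\eta$ such that $\Phi(\theta(r)+\varepsilon\eta,T)$ is not identically zero, and write this polynomial as $\varepsilon^k(Q(r,T)+O(\varepsilon))$ with $Q\ne0$. Substitute $T=y$, divide by $\varepsilon^k$ and let $\varepsilon\to0$. Then $Q$ has the stated properties. Q.E.D.

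## 5. A Global Optimization Algorithm

We now turn to the unperturbed problem (1.1), which may be degenerate or infeasible. In this section all data are rational, and the first constraint is

$$g_1(x)=1-(x-x^0)^TH(x-x^0),\qquad H=H^T\text{ positive definite},\quad x^0\in X .$$

The point $x^0$ need not satisfy the other inequalities. The set $X$ is specified by $q$ polynomials $h$ that vanish on it and have independent gradients at $x^0$; none are needed if $X=\mathbb C^n$. Polynomials are given as lists of terms. Let $L$ be the sum of $n$, the bit length of the input, and the largest degree.

**THEOREM 5.1.** *Under these assumptions there is a randomized algorithm, which is not given $N$, that with probability at least $1-2^{-L}$ does the following in $(LN)^{O(1)}$ bit operations.*

*a) It computes a set $\Xi=\{\psi(t):\varphi(t)=0\}$ of at most $N$ points, where $\varphi\in\mathbb Q[T]$ and $\psi\in\mathbb Q[T]^n$. This set contains every strict local minimizer of (1.1) and the $x$-component of every regular solution of its first-order equations.*

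*b) It identifies a global minimizer of (1.1) in $\Xi$, or reports correctly that (1.1) is infeasible.*

If the first-order equations of (1.1) have $N$ regular solutions, as they do generically, the algorithm thus finds all the stationary points in time polynomial in $L$ and the number of those solutions.

We use the penalty function

$$P=f+\sigma\,\gamma^Tx-r\ln(g_1+\sigma)-r\sum_{i\ge2}\ln(g_i+r),\qquad \sigma=\frac r{1+r}, \tag{5.1}$$

where $\gamma$ is a random vector. All its perturbations vanish at $r=0$. It has the form (3.1), and $x^0$ is a nondegenerate center.

Order the variables so that $Dh=[D_1\ D_2]$ with $D_1(x^0)$ invertible. Let $Z(x)$ be the matrix with upper block $-\operatorname{adj}(D_1)D_2$ and lower block $(\det D_1)I$; take $Z=I$ if $q=0$. Its columns span $T_xX$ wherever $\det D_1\ne0$. With $s=1/r$, the critical points of (5.1) near $x^0$ are the solutions of

$$h=0,\qquad Z^T\Big[2H(x-x^0)+s\,(g_1+\sigma)\Big(\nabla f+\sigma\gamma-\sum_{i\ge2}\frac{\nabla g_i}{1+sg_i}\Big)\Big]=0. \tag{5.2}$$

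At $x=x^0$, $s=0$ the Jacobian in $x$ has blocks $Dh$ and $2Z^TH$, and it is nonsingular.

For the moment treat $\sigma$ as an independent variable. The parameters enter (5.2) only through $s$, $s\sigma$ and $s\sigma^2$. Hence the solution $x(s,\sigma)$ is a power series in $s$ whose $k$th coefficient is a polynomial of degree at most $2k$ in $\sigma$. The path of (5.1) is $x(s)=x(s,1/(1+s))$.

The first lemma below is standard. The second uses an auxiliary polynomial, in the manner of Diophantine approximation, to pass from constant $\sigma$ to $\sigma=1/(1+s)$.

**LEMMA 5.2.** *Let the power series $y(s)$ be a root of a nonzero polynomial of degree at most $a$ in $s$ and $m$ in $T$. If $A(s,T)$ has degrees at most $a'$ and $m'$, and $A(s,y(s))$ vanishes to order greater than $am'+a'm$, then $A(s,y(s))=0$.*

Proof: Let $Q$ be the irreducible polynomial of $y$. The resultant of $A$ and $Q$ with respect to $T$ lies in the ideal they generate and has degree at most $am'+a'm$. It vanishes at $s=0$ to higher order than this, so it is zero. Hence $Q$ divides $A$. Q.E.D.

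**LEMMA 5.3.** *For all $\gamma$ and $u$, the series $y(s)=u^Tx(s)$ is a root of a nonzero polynomial of degree at most $m_0=47pN^3$ in each variable.*

Proof: Put $\delta=3pN^2$ and $y(s,\sigma)=u^Tx(s,\sigma)$. For each constant $\sigma\ne-1$ and small $s\ne0$, the point $x(s,\sigma)$ gives a regular solution of (2.1)–(2.2). By Theorem 4.1, $y(\cdot,\sigma)$ satisfies a polynomial of degree at most $\delta$ in $s$ and $N$ in $T$.

Let $K=6\delta N+1$. We seek $A(s,\sigma,T)$ of degrees at most $3\delta$, $2K$ and $3N$, respectively, with $A(s,\sigma,y(s,\sigma))\equiv0 \pmod{s^K}$. The number of linear conditions is at most

$$\sum_{k<K}(2K+2k+1)=3K^2 .$$

The number of unknowns is $(3\delta+1)(3N+1)(2K+1)>3K^2$, so a nonzero $A$ exists. Lemma 5.2, applied for each $\sigma\ne-1$, shows that $A(s,\sigma,y(s,\sigma))$ vanishes identically.

Replace $A$ by an irreducible factor with the same property. This factor involves $T$, so it is not divisible by $(1+s)\sigma-1$. Therefore $(1+s)^{2K}A(s,1/(1+s),T)$ is a nonzero polynomial with the root $y(s)$. Its degrees are at most $3\delta+2K\le m_0$ in $s$ and $3N\le m_0$ in $T$. Q.E.D.

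The remaining tools come from symbolic computation. We recover a curve from one power series as in polynomial factorization [16], and represent it in the form used in [10].

Proof of Theorem 5.1: All random numbers are drawn independently from $\{1,\dots,2^B\}$, where $B$ is a sufficiently large fixed polynomial in $L$. A nonzero polynomial of degree $d$ vanishes at such a random point with probability at most $d/2^B$ [21]. Bézout's theorem gives $N\le2^{L^{O(1)}}$. It therefore suffices to confine the bad choices to the zeros of polynomials of degree $2^{L^{O(1)}}$. We draw $\gamma$ and $u$, and put $y=u^Tx$.

*Step 1: the path determines the curve.* Set $\sigma=1/(1+s)$ in (5.2) and multiply its second block by $(1+s)^2\prod_{i\ge2}(1+sg_i)$. This gives $n$ polynomial equations $E(x,s;\gamma)=0$ of degree $L^{O(1)}$. Let $J=\det D_xE$.

Let $Y$ be the irreducible variety in the proof of Theorem 3.1, formed for (5.1). The equations $E=0$ hold on $Y$, and $J\neq0$ along the path for small $s$. So the closure of $Y$ is a component of $\{E=0\}$. Let $N'$ be the degree of the projection of $Y$ to $(s,\gamma)$. Generic points of $Y$ are regular solutions, so $N'\le N$.

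By the Bézout inequality [13], the image of $Y\cap\{J=0\}$ lies in a hypersurface $\Delta_1(s,\gamma)=0$ of degree $2^{L^{O(1)}}$. Off this hypersurface the fibers have at most $N'$ points. Our first requirement is that $\Delta_1(\cdot,\gamma)\not\equiv0$.

By Theorem 3.1, $y(s)$ has degree $N'$ over $\mathbb C(s)$ for generic $(\gamma,u)$. By Lemmas 5.2 and 5.3, the series $s^ay^j$ with $a\le m_0$ and $j<N'$ are then linearly independent modulo $s^{2m_0^2+1}$. Some maximal minor of their coefficient matrix is thus a nonzero polynomial in $(\gamma,u)$. Its degree is $m_0^{O(1)}$, since the $k$th coefficient of $x(s)$ has degree at most $k$ in $\gamma$. Our second requirement is that this minor not vanish. Lemma 5.3 then shows that $y(s)$ has degree at least $N'$ over $\mathbb C(s)$.

Let $C$ be the Zariski closure of the path in $(x,s)$-space. All but finitely many of its points lie in $\Gamma_\gamma$. The two requirements imply that $C$ has exactly $N'$ sheets over $s$, that $y$ separates them, and that $C$ coincides with $\Gamma_\gamma$ over all but finitely many $s$.

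*Step 2: the limits of the sheets.* Let $\Xi$ be the set of finite limits of the sheets $x^{(1)},\dots,x^{(N')}$ as $s\to\infty$. The vector function $x$ has at most $m_0$ poles on the compact Riemann surface of $C$, by Lemma 5.3 applied to a generic linear form. Our last requirement is that $u^Tv\ne0$ for the leading coefficient $v$ at each pole, and that $u$ separate the points of $\Xi$. For given $\gamma$ this excludes at most $m_0+N^2$ hyperplanes.

Let $Q(s,T)$ be the irreducible polynomial of $y$, and define the vector $R(s,T)$ by

$$\frac{R(s,T)}{Q(s,T)}=\sum_{j}\frac{x^{(j)}(s)}{T-u^Tx^{(j)}(s)}. \tag{5.3}$$

Then $R$ is rational in $s$ and polynomial of degree less than $N'$ in $T$, and $x=R/Q_T$ on $C$. As $s$ tends to any given point of the Riemann sphere, the right side of (5.3) stays bounded for all but finitely many $T$. Hence $R$ is a polynomial, with $\deg_sR\le\deg_sQ\le m_0$.

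As $s\to\infty$,

$$\frac{Q_T}{Q}\to\rho_0(T)=\sum_{\xi\in\Xi}\frac{n_\xi}{T-u^T\xi},\qquad \frac RQ\to\rho(T)=\text{const}+\sum_{\xi\in\Xi}\frac{n_\xi\,\xi}{T-u^T\xi},$$

where $n_\xi\ge1$ counts the sheets tending to $\xi$. Both limits can be read from the coefficients of $s^{\deg_sQ}$. We obtain $\varphi$ as the reduced denominator of $\rho_0$, and $\psi$ as $\rho/\rho_0$ modulo $\varphi$.

*Step 3: the set $\Xi$ contains the required points.* A regular solution of the first-order equations extends to a path in $\Gamma_\gamma$ by the implicit function theorem. Its $x$-component therefore belongs to $\Xi$.

For minimizers we use the classical barrier argument [9]. Suppose (1.1) is feasible, and let $x^*$ be a global minimizer. For $r>0$, consider the real points of $X$ at which the arguments of all logarithms in (5.1) are positive. They lie in a fixed bounded set and include $x^*$. The function $P$ attains its minimum over them at some point $x_r$, and $(x_r,r)\in\Gamma_\gamma$. Moreover,

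$$f(x_r)-O(r)\le P(x_r,r)\le P(x^*,r)\le f(x^*)+O(r\ln(1/r)).$$

Every accumulation point of $x_r$ as $r\to0$ is thus feasible and optimal. A convergent subsequence may be taken on a single sheet, so its limit belongs to $\Xi$.

If $x^*$ is a strict local minimizer, apply the same argument within a small closed ball about it. Then $x_r\to x^*$, so $x_r$ is eventually interior to the ball, and $x^*\in\Xi$.

*Step 4: computation of $Q$ and $R$.* For $m=1,2,4,\dots$ put $K=4m^2+1$ and attempt the following. Stop at the first $m$ for which everything succeeds.

(i) Compute $x(s)$ modulo $s^K$.

(ii) Among nonzero $Q$ of degree at most $m$ in each variable with $Q(s,y)\equiv0\pmod{s^K}$, find one of least degree in $T$, and then of least degree in $s$.

(iii) Find $R$ with $\deg_sR\le m$ and $\deg_TR<\deg_TQ$ such that $R(s,y)\equiv x\,Q_T(s,y)\pmod{s^K}$.

(iv) Check that $Q_T(s,y)$ has order $\nu\le2m^2$.

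(v) For a random $s_0$, check that $Q(s_0,T)$ is squarefree of degree $\deg_TQ$. Check also that $z=R/Q_T$ satisfies $E(z,s_0;\gamma)=0$ and $u^Tz=T$ modulo $Q(s_0,T)$.

If $m\ge m_0$, Lemma 5.2 shows that (ii) and (iii) return the polynomials of Step 2 and that (iv) holds. Test (v) then succeeds for all but $m^{O(1)}$ values of $s_0$.

Conversely, suppose the tests succeed for some $m$. Apart from $(mL)^{O(1)}$ bad values of $s_0$, the identities in (v) then hold in $\mathbb Q(s)[T]/(Q)$. Since $K>2\nu$, Hensel's lemma gives a power series root $\tilde y$ of $Q$ with $\tilde y\equiv y\pmod{s^{K-\nu}}$. The series $\tilde x=R(s,\tilde y)/Q_T(s,\tilde y)$ agrees with $x$ modulo $s^{K-2\nu}$, so $\tilde x(0)=x^0$. It solves $E=0$, and uniqueness in the implicit function theorem gives $\tilde x=x$. Hence $\tilde y=u^T\tilde x=y$. By the minimality in (ii), $Q$ is the irreducible polynomial of $y$, and $R$ is that of (5.3).

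*Step 5: the cost.* The iteration stops with $m<2m_0$. Each Taylor coefficient requires one evaluation of $E$ on truncated series and one linear solve with the fixed matrix $D_xE(x^0,0;\gamma)$. We evaluate $E$ from its formula without expanding it, using [4] for the determinants.

To bound the size of the coefficients, translate $x^0$ to the origin and clear denominators in $E$. Its integer coefficients then have absolute sum $2^{L^{O(1)}}$. Let $\kappa$ be its Jacobian determinant at the origin. The substitution $x=\kappa\eta$, $s=\kappa^2t$ turns $E=0$ into $\eta=W(\eta,t)$. Here $W$ has integer coefficients of absolute sum $2^{L^{O(1)}}$, and each of its terms is divisible by $t$ or is at least quadratic in $\eta$.

It follows that $\eta(t)$ has integer coefficients. Also, $W(\cdot,t)$ is a contraction of $\|\eta\|_\infty\le\varepsilon$ for $|t|\le\varepsilon^2$, with $\varepsilon=2^{-L^{O(1)}}$. Cauchy's estimate shows that the $k$th coefficient has $kL^{O(1)}$ bits.

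All further work is linear algebra and polynomial arithmetic in at most two variables, on rational data of size $(LN)^{O(1)}$. Finally, we determine the signs of the $g_i(\psi(t))$ at the real roots of $\varphi$ and compare the values $f(\psi(t))$ at the feasible ones. This takes polynomial time [3]. By Step 3, the best feasible point of $\Xi$ is a global minimizer, and if there is none the problem is infeasible. Q.E.D.

## 6. Examples and Other Penalty Functions

The first three examples show why complex parameters, a nondegenerate center and the logarithm appear in the results. The last compares $N$ with the degrees that govern earlier algorithms.

**Example 6.1.** Let $X=\mathbb C^2$ and $g=1-x_1^2-x_2^2$. Let $\mathcal D$ be the open disc of radius $1/4$ about $(0,1/2)$, and let $\chi$ be a smooth function supported in $\mathcal D$ with $\chi(0,1/2)=1$. Take any polynomial $f$ sufficiently close to $x_1-3\chi$ in the $C^1$ norm on the unit disc. Its global minimizers lie in $\mathcal D$, and it has a local minimizer near $(-1,0)$.

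Every solution of the ELS satisfies $x_1\partial_2f-x_2\partial_1f=0$. On the boundary of $\mathcal D$ this expression is close to $-x_2\le-1/4$. Hence no real path from the center or from that local minimizer enters $\mathcal D$, whatever range of $r$ and whatever branch switching is allowed. The failure persists under small perturbations of the data.

**Example 6.2.** Let $X=\mathbb C^2$, $f=0$ and $g=1-x_1^4-x_2^4$. The only center is degenerate. For generic $(b,c)$ the curve $\Gamma_c$ has three components, lying on the three lines $c_2x_1^3=c_1x_2^3$. The hypothesis of Theorem 3.1 therefore cannot be dropped.

**Example 6.3.** Let $X=\mathbb C^p$, $f=0$ and $g_i=x_i$, so that $N=1$. The inverse barrier replaces (2.2) by $\mu_i(x_i-b_i)^2=r^2$, which gives $2^p$ paths. The quadratic penalty also creates extra paths. For the problem of minimizing $cx$ subject to $x^2=b$ it has three, and one tends to the infeasible point $x=0$. Thus Theorem 2.1 fails for both functions, although the second is among the well-conditioned methods of [20].

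**Example 6.4.** Let $X$ be the set of complex symmetric $k\times k$ matrices of rank one and trace one. It is nonsingular and irreducible of degree $2^{k-1}$. Let $f,g_2,\dots,g_p$ be affine, and let $g_1$ define a Frobenius ball about a rational point of $X$. On $X$, the function $g_1$ is affine as well.

A stationary point with $j$ active constraints solves $k$ bilinear equations and $j$ quadratic equations in $\mathbb P^{k-1}\times\mathbb P^{j+1}$. These have at most $2^j\binom k{j+1}$ isolated solutions, so $N\le k(2k+1)^p$. For fixed $p$, Theorem 5.1 gives polynomial time, whereas any bound that grows with the degree of $X$ is exponential.

Similarly, a quadratic objective with $p$ quadratic constraints on $\mathbb C^n$ has $N\le(2n+1)^p$. Problems with a fixed number of quadrics are known to be tractable by methods designed for them [5, 11]. The algorithm of Section 5 achieves polynomial time on these problems without being told of their structure.

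## 7. Discussion and Conclusions

We set out to determine whether continuation of the Expanded Lagrangian System is a method of global optimization. Along real curves it can fail, even for polynomial problems on a disc. Over the complex numbers it succeeds under the hypotheses of Theorem 3.2. With the perturbations in (5.1) it solves every problem covered by Theorem 5.1, at a cost polynomial in the algebraic degree and the size $L$. In particular, every family of such problems whose algebraic degree is polynomially bounded can be solved exactly in randomized polynomial time.

There are several limitations. The number $N$ counts complex solutions for all active sets, and it is exponential for many problems. The ellipsoid is counted among the constraints, and adding one to a problem that lacks it may increase $N$. The exponent in the running time is large, and we claim no improvement over existing bounds for dense problems. The algorithm uses exact arithmetic, and we have not studied its behavior in floating point.

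Two questions seem the most pressing. The first is whether the Taylor series can be replaced by predictor-corrector steps along loops in the $r$-plane, with a number of steps that is still polynomial in $L$ and $N$. The second is whether $X$ may be singular, as it is for rank constraints. Paths may then end on the singular set, so the count in Theorem 2.1 would have to include the stationary points that lie there.
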